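\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\D}{\mathfrak{D}}

\begin{document}
\title{Sample Complexity of Value Estimation for State-Feedback LQG Control with an Unknown Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much data is needed to learn the value function and the optimal cost of a state-feedback linear quadratic Gaussian (SF-LQG) problem with $N$ states, unknown system matrices and unknown noise covariance. The classic approach, identification followed by a Riccati design, reaches the Cram\'er--Rao lower bound (CRLB) when the number $T$ of samples grows with $N$ fixed. We show that this can take $T\gg N^{3}$ samples. We then give an estimate that reaches the CRLB as soon as $T\gg N$, from a single trajectory. It removes the bias of the classic approach by giving complex weights to blocks of data. The same estimate works with fewer samples than states, without any sparsity assumption. It finds the value of a given state to accuracy $\varepsilon$ from $O(N^{1-c/\log(1/\varepsilon)}+\varepsilon^{-2})$ samples, and the optimal cost per state from $O(N^{1-c/\log(1/\varepsilon)}+N^{-1}\varepsilon^{-2})$ samples. We prove lower bounds of the same form, valid for arbitrary adaptive experiments. Since a near-optimal controller can require order $N$ samples, the optimal cost can be known before it can be achieved.
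\end{abstract}

\section{Introduction}

An optimal controller for an unknown linear system can be sought by first identifying a model, or by learning a value function directly, as Q-learning does~\cite{bradtke}. The appeal of the second route rests on the belief that a value is easier to learn than a model. Liu, Marelli, Fu and Cai~\cite{liu} tested this belief on the SF-LQG problem. As accuracy index they took the error covariance of the estimated Riccati solution $P$, which determines the value function and the optimal cost. They found that the classic approach is asymptotically efficient, and concluded that its accuracy can hardly be improved.

Other results point the same way. For policy evaluation, the plug-in estimate is asymptotically more accurate than least-squares temporal difference learning~\cite{tu}. For control, certainty equivalence has optimal or near-optimal guarantees~\cite{mania,simchowitz,wagenmaker}; related lower bounds appear in~\cite{lee,he}. These guarantees apply once the model has been estimated well, which takes more samples than states. The Q-learning recursion of~\cite{liu} needs about $N^{2}/2$ samples before it can start. Smaller sample sizes have been reached under structural assumptions, such as sparsity~\cite{ibrahimi} or, for stabilization, few unstable modes~\cite{hu}.

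For independent data, statistics offers two relevant lines of work. In the first, polynomial approximation is used to estimate covariance spectra~\cite{kv17}, explained variance~\cite{kv18} and the optimal value of a contextual bandit~\cite{kvb} from fewer samples than dimensions. In particular, an exponent of the form $1-c/\log(1/\varepsilon)$ appears in~\cite{kv18}. In the second, iterated bias reduction gives efficient estimates of smooth functionals of a covariance matrix of dimension at most $T^{\alpha}$, $\alpha<1$~\cite{kol,kz}. Neither line covers a Riccati equation or a dependent trajectory.

Hence the basic question is still open: how many samples does the value function of an unstructured system require, and is the classic approach the best way to use them? We answer it with the following contributions.
\begin{enumerate}
\item We show that the mean square error of the classic approach can exceed the CRLB by a factor of order $N^{3}/T$ (Theorem~\ref{thm:classic}).
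\item We propose an estimate whose error covariance is within a factor $1+O(\sqrt{N/T})$ of the CRLB in every direction (Theorem~\ref{thm:main} and Corollary~\ref{cor:eff}). Besides accumulating sample covariances, it only requires $O(\log T)$ approximate Riccati solutions.
\item We show that this estimate reaches any fixed accuracy with $N^{1-\beta}$ samples, for some $\beta>0$ depending on the accuracy (Theorem~\ref{thm:main}). To our knowledge, this is the first such result for an unstructured LQG problem.
\item We prove lower bounds for all estimates and all adaptive inputs (Theorem~\ref{thm:lower}). They determine the sample complexity up to constant factors and the constant in the exponent (Corollary~\ref{cor:complexity}). They also separate learning the optimal cost from learning the controller.
\end{enumerate}
The orders above refer to systems with no more inputs than states.

Our main device is a fixed set of bounded complex weights that makes the plug-in estimate of every polynomial of a given degree exactly unbiased. It is related to Stefanski's use of imaginary noise to debias functions of a Gaussian mean~\cite{stefanski}, but needs no knowledge of the data distribution. The weights come from the zeros of the truncated exponential series, whose study goes back to Szeg\H{o}~\cite{szego}. Our lower bounds use moment matching~\cite{lepski}, which was applied to regression with an unknown covariance in~\cite{verzelen,kv18}.

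Section~\ref{sec:problem} states the problem. Section~\ref{sec:prelim} gives a dimension-free polynomial approximation of the Riccati solution. Sections~\ref{sec:classic} and~\ref{sec:proposed} analyze the classic and the proposed estimates. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:conclusion} concludes. Standard probabilistic tools are collected in the Appendix.

\begin{notation}
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\F}$ and $\|\cdot\|_{*}$, and $\langle W,X\rangle=\Tr\{W^{\top}X\}$. Expectation and variance are $\E$ and $\mathcal{V}$, and $\|X\|_{L^{p}}=(\E\|X\|^{p})^{1/p}$. The derivative of $f$ at $Z$ in the direction $H$ is $\D f(Z)[H]$. For scalar $f$ it equals $\langle\nabla f(Z),H\rangle$. The letters $c,C$ denote positive constants, which may change from line to line and depend only on the number $\kappa$ of Definition~\ref{def:adm}. They never depend on the dimensions or on $T$. The same holds for the constants in $O(\cdot)$, which for matrices refers to the operator norm.
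\end{notation}

\section{Problem description}\label{sec:problem}

\paragraph{The SF-LQG problem and its solution}
The system is
\[
x_{t+1}=Ax_{t}+Bu_{t}+w_{t},\qquad x_{t}\in\mathbb{R}^{N},\quad u_{t}\in\mathbb{R}^{M},
\]
with independent $w_{t}\sim\mathcal{N}(0,\Sigma)$. The stage cost is $x_{t}^{\top}Qx_{t}+u_{t}^{\top}Ru_{t}$ and the discount factor is $\gamma\in[1/2,1]$, where $\gamma=1$ stands for the average cost. If $Q,R>0$ and $(A,B)$ is stabilizable, the optimal input is $u_{t}=-Lx_{t}$, where
\begin{align}
P&=Q+\gamma A^{\top}\left(P^{-1}+\gamma BR^{-1}B^{\top}\right)^{-1}A,\label{eq:dare}\\
L&=\gamma R^{-1}B^{\top}\left(P^{-1}+\gamma BR^{-1}B^{\top}\right)^{-1}A,\label{eq:gain}
\end{align}
and $P$ is the unique positive definite solution of~(\ref{eq:dare}). The optimal cost from state $x$ is $x^{\top}Px+\frac{\gamma}{1-\gamma}\Tr\{\Sigma P\}$ if $\gamma<1$. The optimal average cost is $\Tr\{\Sigma P\}$ if $\gamma=1$. We call $x^{\top}Px$ the \emph{value} of $x$, and
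\[
J=\Tr\{\Sigma P\}/N
\]
the \emph{optimal cost per state}. With $\Theta=[A,B]$ and $\Delta=\mathrm{diag}(Q,R)$, the quadratic part of the Q-function has matrix $\Lambda=\Delta+\gamma\Theta^{\top}P\Theta$.

\paragraph{The data}
We observe $x_{0},u_{0},\dots,u_{T-1},x_{T}$ under the input $u_{t}=-L_{0}x_{t}+e_{t}$, where $e_{t}\sim\mathcal{N}(0,\Sigma_{e})$. The initial state and all the vectors $w_{t},e_{t}$ are independent.

\begin{defn}\label{def:adm}
Fix $\kappa\geq2$. A system is \emph{admissible} if
\begin{enumerate}
\item $\|A\|,\|B\|,\|L_{0}\|\leq\kappa$, and the eigenvalues of $Q,R,\Sigma,\Sigma_{e}$ lie in $[1/\kappa,\kappa]$;
\item $\|(A-BL_{0})^{t}\|\leq\kappa(1-1/\kappa)^{t}$ for all $t\geq0$;
\item $x_{0}$ is centered Gaussian, with covariance at most the stationary state covariance $\Gamma_{x}$.
\end{enumerate}
\end{defn}

The last condition covers both $x_{0}=0$ and a stationary start. An estimate may depend only on the data and on $Q,R,\gamma,\kappa$.

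Let $\xi_{t}^{\top}=[x_{t}^{\top},u_{t}^{\top}]$, $y_{t}^{\top}=[\xi_{t}^{\top},x_{t+1}^{\top}]$ and $d=2N+M$. Let $\Gamma_{t}$ be the covariance of $\xi_{t}$, and let $\Gamma$ and $\Omega$ be the stationary covariances of $\xi_{t}$ and $y_{t}$. Admissibility gives $\Gamma_{t}\leq\Gamma\leq CI$ for $t\geq0$, $\Gamma_{t}\geq cI$ for $t\geq1$, and $\|\E\{y_{t}y_{t}^{\top}\}-\Omega\|\leq Ce^{-ct}$. Also, $y_{t}$ is the output of a filter whose impulse response has summable norms. Hence the covariance of the stacked vector $(y_{0},\dots,y_{T-1})$ has norm at most $C$.

Partitioning $d\times d$ matrices in the same way as $y_{t}$, we have $\Omega_{11}=\Gamma$ and
\begin{equation}
\Theta=\Omega_{21}\Omega_{11}^{-1},\qquad\Sigma=\Omega_{22}-\Omega_{21}\Omega_{11}^{-1}\Omega_{12}.\label{eq:par}
\end{equation}
The classic approach replaces $\Omega$ in~(\ref{eq:par}) by $\hat{\Omega}=T^{-1}\sum_{t<T}y_{t}y_{t}^{\top}$, which gives the maximum likelihood (ML) estimates, and then solves~(\ref{eq:dare}). We denote the results by $\hat{\Theta}^{\mathrm{ML}}$, $\hat{\Sigma}^{\mathrm{ML}}$, $\hat{P}^{\mathrm{ML}}$ and $\hat{J}^{\mathrm{ML}}$.

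\paragraph{Research problem}
Let $\Phi$ be one of the matrices $P$, $L$, $\Lambda$, $\Sigma P$. We measure the accuracy of an estimate $\hat{\Phi}$ by $\|\langle W,\hat{\Phi}-\Phi\rangle\|_{L^{2}}$, for all real matrices $W$. For $\Phi=P$, the square of this quantity is the quadratic form of the error covariance used in~\cite{liu}. The value of $x$ corresponds to $\Phi=P$ and $W=xx^{\top}$. The cost $J$ corresponds to $\Phi=\Sigma P$ and $W=I/N$.

Let $G_{\Theta}$ and $G_{\Sigma}=G_{\Sigma}^{\top}$ be the gradients of $\langle W,\Phi\rangle$ with respect to $\Theta$ and $\Sigma$. Treating the law of $x_{0}$ as a separate nuisance parameter, the CRLB for $\langle W,\Phi\rangle$ is
\begin{equation}
\mathcal{B}_{T}(W)=\Tr\Big\{G_{\Theta}^{\top}\Sigma G_{\Theta}\Big(\sum_{t<T}\Gamma_{t}\Big)^{-1}\Big\}+\frac{2}{T}\Tr\{(G_{\Sigma}\Sigma)^{2}\}.\label{eq:crlb}
\end{equation}
We want to know how large $T$ must be for this bound to be attainable, and what accuracy is possible for smaller $T$.

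\section{Preliminary result: polynomial approximation of the Riccati solution}\label{sec:prelim}

We show here that $\Phi$ is exponentially close to a polynomial in $\Omega$, with constants that do not depend on the dimension. Approximating the inverse in~(\ref{eq:par}) and the solution of~(\ref{eq:dare}) one after the other would multiply the two degrees, and would not give the right sample complexity. We therefore reduce both to a single operator inversion. The change of variables we use is in the spirit of the covariance parameterization of~\cite{zhao}, and the treatment of banded inverses follows~\cite{demko}.

\begin{prop}\label{prop:poly}
There exist $r>0$ and $\rho\in[1/2,1)$, depending only on $\kappa$, and polynomial maps $\Phi_{k}$, $k\geq1$, of a matrix $Z\in\mathbb{C}^{d\times d}$, with the following properties.
\begin{enumerate}
\item The degree of $\Phi_{k}$ is at most $6k$. Its coefficients are real and depend only on $Q,R,\gamma,\kappa$. For all $Z$ and $H$,
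\[
\|\Phi_{k}(Z)\|\leq\left(C(1+\|Z\|)\right)^{6k},\qquad\|\D\Phi_{k}(Z)[H]\|_{\F}\leq\left(C(1+\|Z\|)\right)^{6k}\|H\|_{\F}.
\]
\item For every admissible system, $\Phi_{k}$ converges on the ball $\|Z-\Omega\|\leq r$ to a holomorphic map $\Phi_{\infty}$. On this ball,
\[
\|\Phi_{k}(Z)\|\leq C,\qquad\|\Phi_{k}(Z)-\Phi_{\infty}(Z)\|\leq C\rho^{k},\qquad\|\D\Phi_{k}(Z)[H]\|_{\F}\leq C\|H\|_{\F}.
\]
\item Let $Z$ be a real symmetric matrix in this ball. If the system obtained by putting $Z$ in place of $\Omega$ in~(\ref{eq:par}) is stabilizable, then $\Phi_{\infty}(Z)$ is the matrix $\Phi$ of that system.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
The argument has three steps.

1) Let $S=[I_{N},0]$. For square-summable sequences $z=(z_{t})_{t\geq0}$ in $\mathbb{R}^{N+M}$, with $z_{-1}=0$, define
\[
(\mathcal{G}z)_{t}=Sz_{t}-\sqrt{\gamma}\,\Theta z_{t-1}.
\]
In the variables $z_{t}=\gamma^{t/2}\xi_{t}$, the noiseless control problem started at $x$ is to minimize $\sum_{t}z_{t}^{\top}\Delta z_{t}$ subject to $\mathcal{G}z=(x,0,0,\dots)$. Its minimum is $x^{\top}Px$, and its minimizer has $z_{0}=(x,-Lx)$.

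For any square-summable $b$, a solution of $\mathcal{G}z=b$ is $z_{t}=(\chi_{t},-L_{0}\chi_{t})$, where
\[
\chi_{t}=\sum_{s\leq t}\left(\sqrt{\gamma}(A-BL_{0})\right)^{t-s}b_{s}.
\]
So $\mathcal{G}$ has a right inverse of norm at most $C$. Letting matrices act on sequences term by term, we get $cI\leq\mathcal{G}\Delta^{-1}\mathcal{G}^{\top}\leq CI$. By the Schur complement formula,
\[
\mathcal{K}=\begin{bmatrix}\Delta&\mathcal{G}^{\top}\\ \mathcal{G}&0\end{bmatrix}
\]
satisfies $\|\mathcal{K}\|,\|\mathcal{K}^{-1}\|\leq C$. The minimizer $z$ and its multiplier $\lambda$ solve $\mathcal{K}(z,\lambda)=(0,(x,0,\dots))$. Then $x^{\top}Px=z^{\top}\Delta z=-x^{\top}\lambda_{0}$. Since $\mathcal{K}^{-1}$ is self-adjoint, $\lambda_{0}=-Px$. Apart from the size of the constants, this step is valid for every stabilizable $\Theta$.

2) For $Z\in\mathbb{C}^{d\times d}$, let $\mathcal{H}(Z)$ map $(\psi,\lambda)$ to the pair of sequences
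\[
Z_{11}\Delta Z_{11}\psi_{t}+Z_{11}S^{\top}\lambda_{t}-\sqrt{\gamma}Z_{12}\lambda_{t+1},\qquad SZ_{11}\psi_{t}-\sqrt{\gamma}Z_{21}\psi_{t-1},
\]
with $\psi_{-1}=0$. This operator has degree two in $Z$ and is block tridiagonal in $t$. Moreover,
\[
\mathcal{H}(\Omega)=\mathrm{diag}(\Gamma,I)\,\mathcal{K}\,\mathrm{diag}(\Gamma,I)
\]
is self-adjoint, with $cI\leq\mathcal{H}(\Omega)^{2}\leq CI$. We can therefore choose $\alpha,r>0$ and $\rho\in[1/2,1)$, depending only on $\kappa$, such that $\|I-\alpha\mathcal{H}(Z)^{2}\|\leq\rho$ and $\|I-\alpha Z_{11}\|\leq\rho$ whenever $\|Z-\Omega\|\leq r$. On this ball,
\begin{equation}
\mathcal{H}^{-1}=\sum_{j\geq0}\alpha\mathcal{H}(I-\alpha\mathcal{H}^{2})^{j},\qquad Z_{11}^{-1}=\sum_{j\geq0}\alpha(I-\alpha Z_{11})^{j}.\label{eq:series}
\end{equation}
Define
\begin{align*}
P_{\infty}&=-[\mathcal{H}^{-1}]_{\lambda_{0},\lambda_{0}}, & \Lambda_{\infty}&=\Delta+\gamma Z_{11}^{-1}Z_{12}P_{\infty}Z_{21}Z_{11}^{-1},\\
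L_{\infty}&=-[0,I_{M}]Z_{11}[\mathcal{H}^{-1}]_{\psi_{0},\lambda_{0}}, & (\Sigma P)_{\infty}&=(Z_{22}-Z_{21}Z_{11}^{-1}Z_{12})P_{\infty}.
\end{align*}
The factorization of $\mathcal{H}(\Omega)$ holds for every real symmetric $Z$ in the ball, so claim~3 follows from step~1. We obtain $\Phi_{k}$ by keeping only the terms $j<k$ in~(\ref{eq:series}). The truncated series have degrees at most $4k-2$ and $k-1$, so $\Phi_{k}$ has degree at most $6k$.

3) Let $\Psi_{j}(Z)$ be the block of $\alpha\mathcal{H}(I-\alpha\mathcal{H}^{2})^{j}$ that maps time $0$ to time $0$. On the ball, $\|\Psi_{j}\|\leq C\rho^{j}$. By the product rule, $\D\Psi_{j}[H]$ is a sum of $2j+1$ terms. Each contains one factor $\D\mathcal{H}[H]$, and the norms of its other factors have product at most $C\rho^{j}$. Because $\mathcal{H}$ is tridiagonal, we may restrict $\D\mathcal{H}[H]$ to the times $t\leq2j+1$. This restriction has Frobenius norm at most $C\sqrt{j+1}\|H\|_{\F}$. Hence
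\[
\|\D\Psi_{j}[H]\|_{\F}\leq C(j+1)^{3/2}\rho^{j}\|H\|_{\F}.
\]
The terms of the second series obey the same bounds. Summing over $j$ and using the product rule gives claim~2. The same computation with $\|\mathcal{H}(Z)\|\leq C(1+\|Z\|)^{2}$ gives the bounds in claim~1.
\end{IEEEproof}

We record a consequence for the CRLB. Let $f_{\infty}=\langle W,\Phi_{\infty}\rangle$. Differentiating~(\ref{eq:par}) gives
\begin{equation}
\D f_{\infty}(\Omega)[y_{t}y_{t}^{\top}-\Omega]=\langle G_{\Theta},w_{t}\xi_{t}^{\top}\Gamma^{-1}\rangle+\langle G_{\Sigma},w_{t}w_{t}^{\top}-\Sigma\rangle.\label{eq:infl}
\end{equation}
These variables are martingale differences. Their stationary variance is
\[
\sigma_{W}^{2}=\Tr\{G_{\Theta}^{\top}\Sigma G_{\Theta}\Gamma^{-1}\}+2\Tr\{(G_{\Sigma}\Sigma)^{2}\},
\]
and the left-hand side of~(\ref{eq:infl}) shows that $\sigma_{W}^{2}\leq2\|\Omega\|^{2}\|\nabla f_{\infty}(\Omega)\|_{\F}^{2}$. The bounds on $\Gamma_{t}$ and Proposition~\ref{prop:poly} then give, for $T\geq2$,
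\begin{equation}
\sigma_{W}^{2}/T\leq\mathcal{B}_{T}(W)\leq C\|W\|_{\F}^{2}/T.\label{eq:crlb2}
\end{equation}

\section{Accuracy of the classic solution}\label{sec:classic}

The next result shows that the classic approach can have a bias of order $N/T$. This happens already for strongly damped systems.

\begin{thm}\label{thm:classic}
There exists $a>0$, depending only on $\kappa$, such that the following holds for every admissible system with $M\leq N$ and $\|A\|\leq a$, and every $T\geq CN$. For all $W\geq0$,
\[
\|\langle W,\hat{P}^{\mathrm{ML}}-P\rangle\|_{L^{2}}\geq c\,\Tr\{W\}\,N/T.
\]
If also $M=N$ and $L_{0}=0$, then $\|\hat{J}^{\mathrm{ML}}-J\|_{L^{2}}\geq cN/T$. Both bounds hold whatever is returned when the identified system is not stabilizable.
\end{thm}

\begin{IEEEproof}
We expand the error to second order and compute its mean.

1) Apply Proposition~\ref{prop:poly} to the system $[0,B]$ with $L_{0}=0$, keeping $Z_{11},Z_{22}$ fixed and putting $Z_{21}=Z_{12}^{\top}=\Theta Z_{11}$. This shows that $\Theta\mapsto P$ is holomorphic and bounded on a ball of radius $c$ around $[0,B]$. By Cauchy's estimates, its first three derivatives are bounded by $C$ on the ball of half that radius. By~(\ref{eq:dare}), its first derivative at $[0,B]$ vanishes, and its second-order term in the direction $[\delta_{A},\delta_{B}]$ is $\gamma\delta_{A}^{\top}\tilde{Q}\delta_{A}$, where
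\[
cI\leq\tilde{Q}=(Q^{-1}+\gamma BR^{-1}B^{\top})^{-1}\leq Q.
\]
At $[A,B]$, the map and its first two derivatives differ by $O(a)$ from their values at $[0,B]$.

2) Let $\epsilon=\|\hat{\Omega}-\Omega\|$ and $\mathcal{A}=\{\epsilon\leq\epsilon_{0}\}$, for a small constant $\epsilon_{0}$. By Lemma~\ref{lem:conc}, $\|\epsilon\|_{L^{4}}\leq C\sqrt{N/T}$, and $\mathcal{A}$ fails with probability at most $e^{-cT}$. Put
\[
\Xi=\frac{1}{T}\sum_{t<T}w_{t}\xi_{t}^{\top}=\hat{\Omega}_{21}-\Theta\hat{\Omega}_{11},\qquad\delta=[\delta_{A},\delta_{B}]=\Xi\Gamma^{-1}.
\]
Then $\delta=O(\epsilon)$. On $\mathcal{A}$ we have $\hat{\Theta}^{\mathrm{ML}}-\Theta=\Xi\hat{\Omega}_{11}^{-1}=\delta+O(\epsilon^{2})$, so step~1 gives
\begin{equation}
\hat{P}^{\mathrm{ML}}-P=\D P(\Theta)[\delta]+\gamma\delta_{A}^{\top}\tilde{Q}\delta_{A}+O(a\epsilon^{2}+\epsilon^{3}).\label{eq:expand}
\end{equation}
The terms of $\Xi$ are martingale differences. Hence $\E\{\delta\}=0$ and
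\[
\E\{\delta_{A}^{\top}\tilde{Q}\delta_{A}\}=\frac{\Tr\{\tilde{Q}\Sigma\}}{T^{2}}\sum_{t<T}S\Gamma^{-1}\Gamma_{t}\Gamma^{-1}S^{\top}\geq\frac{cN}{T}I.
\]
Restricting these two expectations to $\mathcal{A}$ changes them by $O(e^{-cT})$. Therefore
\[
\E\{\langle W,\hat{P}^{\mathrm{ML}}-P\rangle1_{\mathcal{A}}\}\geq\Tr\{W\}\left((c-Ca)\frac{N}{T}-C\Big(\frac{N}{T}\Big)^{3/2}-Ce^{-cT}\right).
\]
For small $a$ and large $T/N$, this proves the first claim.

3) On $\mathcal{A}$ we also have $\hat{\Sigma}^{\mathrm{ML}}=T^{-1}\sum_{t<T}w_{t}w_{t}^{\top}-\delta\Gamma\delta^{\top}+O(\epsilon^{3})$, where the first term is $\Sigma+O(\epsilon)$. Together with~(\ref{eq:expand}), this gives
\[
N(\hat{J}^{\mathrm{ML}}-J)=X+\gamma\Tr\{\tilde{Q}\delta_{A}\Sigma\delta_{A}^{\top}\}-\Tr\{Q\delta\Gamma\delta^{\top}\}+N\,O(a\epsilon^{2}+\epsilon^{3}).
\]
Here $X=\Tr\{\Sigma\,\D P(\Theta)[\delta]\}+T^{-1}\sum_{t<T}\langle P,w_{t}w_{t}^{\top}-\Sigma\rangle$ has mean zero and is $O(N\epsilon)$. If $L_{0}=0$, then $\Gamma=\mathrm{diag}(\Gamma_{x},\Sigma_{e})$ with $\Gamma_{x}\geq\Sigma$. The two quadratic terms then add up to at most $-\Tr\{Q\delta_{B}\Sigma_{e}\delta_{B}^{\top}\}$, whose mean is $-\Tr\{Q\Sigma\}M/T$. For $M=N$ we conclude as in step~2.
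\end{IEEEproof}

\begin{rem}
By~(\ref{eq:crlb2}), the ratio of the mean square error to the CRLB is at least $cN^{2}/T$ for the value of any state, and at least $cN^{3}/T$ for $\Tr\{P\}$ and $J$. This is compatible with the analysis in~\cite{liu}, where $N$ is fixed.
\end{rem}

\section{Solution using complex weights}\label{sec:proposed}

Section~\ref{sub:method} defines the estimate, Section~\ref{sub:accuracy} bounds its error, and Section~\ref{sub:complexity} counts its operations.

\subsection{Proposed method}\label{sub:method}

The bias above arises from applying a nonlinear map to a random average. With real weights, the variance of an average cannot vanish. With complex weights, all of its cumulants of orders $2$ to $n$ can vanish together.

\begin{lem}\label{lem:weights}
Define $\omega_{1},\dots,\omega_{n}\in\mathbb{C}$ by
\[
\prod_{i=1}^{n}(1+\omega_{i}z)=\sum_{j=0}^{n}\frac{z^{j}}{j!}.
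\]
Then $\sum_{i}\omega_{i}=1$ and $|\omega_{i}|\leq4/n$. If $X_{1},\dots,X_{n}$ are independent, identically distributed real random matrices with finite moments, then every polynomial $f$ of degree at most $n$ satisfies
\[
\E\Big\{f\Big(\sum_{i}\omega_{i}X_{i}\Big)\Big\}=f(\E\{X_{1}\}).
\]
\end{lem}

\begin{IEEEproof}
If $|z|\leq n/4$, then
\[
\sum_{j>n}\frac{|z|^{j}}{j!}\leq\frac{4}{3}\Big(\frac{e}{4}\Big)^{n+1}<e^{-n/4}\leq|e^{z}|.
\]
So the truncated series has no zero in this disk, which gives $|\omega_{i}|\leq4/n$. Taking logarithms near zero, $\sum_{i}\log(1+\omega_{i}z)$ agrees with $z$ up to order $n$. Hence $\sum_{i}\omega_{i}=1$ and $\sum_{i}\omega_{i}^{j}=0$ for $2\leq j\leq n$.

Let $H$ be real, and let $\chi_{j}$ be the cumulants of $\langle H,X_{1}\rangle$. As formal power series in $z$,
\[
\E\Big\{\exp\Big(z\sum_{i}\omega_{i}\langle H,X_{i}\rangle\Big)\Big\}=\exp\Big(\sum_{j\geq1}\frac{\chi_{j}z^{j}}{j!}\sum_{i}\omega_{i}^{j}\Big),
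\]
which agrees with $e^{\chi_{1}z}$ up to order $n$. This proves the claim for $f=\langle H,\cdot\rangle^{j}$, $j\leq n$. These powers span the polynomials of degree at most $n$.
\end{IEEEproof}

For example, $n=2$ gives the weights $(1\pm\sqrt{-1})/2$.

Let $C_{0}\geq e$ and $C_{1}$ be large constants, chosen in this order in the proof below. Put $b=C_{0}(1+d/T)$ and
\[
k=\begin{cases}\lceil2\log T/\log(1/\rho)\rceil,&T\geq C_{1}d,\\ \lfloor\log T/(28\log b)\rfloor,&T<C_{1}d.\end{cases}
\]
If $k=0$ or $T<\max\{\sqrt{d},C_{1}\}$, we set $\hat{\Phi}_{T}=0$. Otherwise we let $n=6k$, $g=\lceil\log^{2}T\rceil$ and $\ell=\lfloor T/n\rfloor-g$, and proceed as follows.
\begin{enumerate}
\item Divide the data into $n$ consecutive segments of length $g+\ell$, and discard the first $g$ samples of each. Let $\hat{\Omega}^{(i)}$ be the average of $y_{t}y_{t}^{\top}$ over the remaining block of the $i$-th segment.
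\item For $s=1,\dots,n$, form $Z_{s}=\sum_{i}\omega_{i+s}\hat{\Omega}^{(i)}$, with indices taken modulo $n$.
\item Return
\begin{equation}
\hat{\Phi}_{T}=\frac{1}{n}\sum_{s=1}^{n}\mathrm{Re}\,\Phi_{k}(Z_{s}).\label{eq:est}
\end{equation}
\end{enumerate}
The weights remove the bias of each term, at the price of a larger variance. The average over cyclic shifts removes this price to first order, because
\begin{equation}
\frac{1}{n}\sum_{s}Z_{s}=\frac{1}{n}\sum_{i}\hat{\Omega}^{(i)}=:\bar{\Omega}.\label{eq:cyclic}
\end{equation}

\subsection{Accuracy of the estimate}\label{sub:accuracy}

Our main upper bound covers all sample sizes and all dimensions.

\begin{thm}\label{thm:main}
Let $\Phi$ be $P$, $L$, $\Lambda$ or $\Sigma P$. For every admissible system and every real matrix $W$:
\begin{enumerate}
\item If $T\geq C_{1}d$, then
\[
\|\langle W,\hat{\Phi}_{T}-\Phi\rangle\|_{L^{2}}\leq\sqrt{\mathcal{B}_{T}(W)}+C\|W\|_{\F}\frac{\sqrt{d}}{T}.
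\]
\item If $T<C_{1}d$, then
\[
\|\langle W,\hat{\Phi}_{T}-\Phi\rangle\|_{L^{2}}\leq C\|W\|_{*}\exp\left(-\frac{c\log d}{\log(2+d/T)}\right).
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
In the cases where we set $\hat{\Phi}_{T}=0$, we have $T<C_{1}d$ and $\log d\leq C\log(2+d/T)$. Claim~2 then follows from $\|\Phi\|\leq C$.

In the remaining cases $d\leq T^{2}$ and $n\leq C\log T$. For $C_{1}$ large, the number $m=n\ell$ of retained samples satisfies $m\geq T-C\log^{3}T\geq T/2$, and $4(n+1)\leq T$. We assume $\|W\|_{\F}=1$, so that $1\leq\|W\|_{*}\leq\sqrt{d}$, and put $f=\langle W,\Phi_{k}\rangle$. By the \emph{ideal law} we mean the law under which the $n$ blocks are independent and stationary. Under both the true and the ideal law, the stacked data are Gaussian with covariance of norm at most $C$.

1) \emph{Moments.} Let $Y$ be the $d\times m$ matrix of retained samples. Then $Z_{s}=YD_{s}Y^{\top}$, with $D_{s}$ diagonal and $\|D_{s}\|\leq4/m$. Also $\|Y\|^{2}=m\|\bar{\Omega}\|$, so $\|Z_{s}\|\leq4\|\bar{\Omega}\|$. By Proposition~\ref{prop:poly}, both $\|\Phi_{k}(Z_{s})\|$ and $\|\nabla f(Z_{s})\|_{\F}\|\bar{\Omega}\|^{1/2}$ are at most
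\[
U=\left(C(1+\|\bar{\Omega}\|)\right)^{n+1}.
\]
Lemma~\ref{lem:conc} with $p=4(n+1)$ shows that, for $C_{0}$ large and under either law,
\begin{equation}
\|U\|_{L^{4}}\leq b^{7k}\leq\begin{cases}T^{C},&T\geq C_{1}d,\\ T^{1/4},&T<C_{1}d.\end{cases}\label{eq:U}
\end{equation}

2) \emph{Reduction to the ideal law.} Let $F_{0}=A-BL_{0}$. Given the past up to the start of a segment, with state $x$ at that time, the first state of its block has law
\[
\mathcal{N}\left(F_{0}^{g}x,\ \Gamma_{x}-F_{0}^{g}\Gamma_{x}(F_{0}^{g})^{\top}\right).
\]
This covariance lies between $\Sigma$ and $\Gamma_{x}$. So the Kullback--Leibler divergence of this law from $\mathcal{N}(0,\Gamma_{x})$ is at most $Ce^{-cg}(\|x\|^{2}+N)$. Given its first state, a block has the same distribution under both laws. By the chain rule and Pinsker's inequality, the total variation distance between the two laws is $\tau\leq C\sqrt{nN}e^{-cg}$.

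Let $h=\langle W,\hat{\Phi}_{T}-\Phi\rangle^{2}$. By~(\ref{eq:U}), $\E\{h^{2}\}\leq T^{C}$ under both laws. By the Cauchy--Schwarz inequality, the two expectations of $h$ differ by at most $T^{C}\sqrt{\tau}\leq CT^{-2}$. This is negligible in both claims, so we work under the ideal law from now on.

3) \emph{Mean and variance.} Let $\varphi$ be a polynomial of degree at most $n$. Lemma~\ref{lem:weights} gives
\begin{equation}
\E\{\varphi(Z_{s})\}=\varphi(\Omega).\label{eq:unbiased}
\end{equation}
The gradient of $Y\mapsto\mathrm{Re}\,\varphi(YD_{s}Y^{\top})$ is $\mathrm{Re}\{(\nabla\varphi+\nabla\varphi^{\top})YD_{s}\}$. Its Frobenius norm is at most $8\|\nabla\varphi\|_{\F}(\|\bar{\Omega}\|/m)^{1/2}$. The Gaussian Poincar\'e inequality then gives
\begin{equation}
\mathcal{V}\{\mathrm{Re}\,\varphi(Z_{s})\}\leq\frac{C}{T}\E\left\{\|\nabla\varphi(Z_{s})\|_{\F}^{2}\|\bar{\Omega}\|\right\}.\label{eq:var}
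\end{equation}

4) \emph{The case $T<C_{1}d$.} Take $\varphi=f$. By~(\ref{eq:unbiased}) and Proposition~\ref{prop:poly}, the bias of $\langle W,\hat{\Phi}_{T}\rangle$ is at most $C\rho^{k}\|W\|_{*}$. By~(\ref{eq:U}) and~(\ref{eq:var}), its standard deviation is at most $CT^{-1/4}$. Since $\log T\geq\frac{1}{2}\log d$ and $1\leq\log b\leq C\log(2+d/T)$, both $\rho^{k}$ and $T^{-1/4}$ are at most $C\exp(-c\log d/\log(2+d/T))$. This proves claim~2.

5) \emph{The case $T\geq C_{1}d$.} Take $\varphi(Z)=f(Z)-f(\Omega)-\D f(\Omega)[Z-\Omega]$. By~(\ref{eq:cyclic}),
\begin{equation}
\langle W,\hat{\Phi}_{T}-\Phi\rangle=(f-f_{\infty})(\Omega)+\D f(\Omega)[\bar{\Omega}-\Omega]+\frac{1}{n}\sum_{s}\mathrm{Re}\,\varphi(Z_{s}).\label{eq:decomp}
\end{equation}
Since $\rho^{k}\leq T^{-2}$, we have $|f-f_{\infty}|\leq C\sqrt{d}\,T^{-2}\leq C/T$ on the ball $\|Z-\Omega\|\leq r$. This bounds the first term.

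By Cauchy's estimate, replacing $\D f$ by $\D f_{\infty}$ changes the second term by at most $C/T$ in $L^{2}$. After this replacement, it is the average of $m$ uncorrelated variables of the form~(\ref{eq:infl}). By~(\ref{eq:crlb2}), its $L^{2}$ norm is
\[
\frac{\sigma_{W}}{\sqrt{m}}\leq\frac{\sigma_{W}}{\sqrt{T}}+\frac{C\log^{3}T}{T^{3/2}}\leq\sqrt{\mathcal{B}_{T}(W)}+\frac{C}{T}.
\]

For the third term, note that $\nabla f$ is holomorphic and has Frobenius norm at most $C$ on the ball. The Schwarz lemma gives
\[
\|\nabla\varphi(Z)\|_{\F}=\|\nabla f(Z)-\nabla f(\Omega)\|_{\F}\leq C\|Z-\Omega\|
\]
there. By Lemma~\ref{lem:conc}, $\|Z_{s}-\Omega\|_{L^{4}}\leq C\sqrt{d/T}$, and for $C_{1}$ large $Z_{s}$ leaves the ball with probability at most $e^{-cT}$. Using~(\ref{eq:U}) on that event,
\[
\E\left\{\|\nabla\varphi(Z_{s})\|_{\F}^{2}\|\bar{\Omega}\|\right\}\leq Cd/T+T^{C}e^{-cT}\leq Cd/T.
\]
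Since $\varphi(\Omega)=0$, equations~(\ref{eq:unbiased}) and~(\ref{eq:var}) give $\|\mathrm{Re}\,\varphi(Z_{s})\|_{L^{2}}\leq C\sqrt{d}/T$. Adding the three bounds in~(\ref{eq:decomp}) proves claim~1.
\end{IEEEproof}

The remainder in claim~1 should be compared with the error $\|W\|_{*}N/T$ in Theorem~\ref{thm:classic}. It is small enough to give efficiency whenever $T/d\rightarrow\infty$, however slowly. As in~\cite{liu}, we take $A$ to be non-singular for the statement about $P$.

\begin{cor}\label{cor:eff}
Let the system be admissible, with $A$ non-singular, and let $T\geq C_{1}d$. Then, for all symmetric $W$,
\[
\E\{\langle W,\hat{P}_{T}-P\rangle^{2}\}\leq\left(1+C'\sqrt{d/T}\right)\mathcal{B}_{T}(W),
\]
where $C'$ depends only on $\kappa$ and $\|A^{-1}\|$. The same bound holds for the estimate of $J$, for any $A$ and with $C'$ depending only on $\kappa$.
\end{cor}

\begin{IEEEproof}
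By Theorem~\ref{thm:main} and~(\ref{eq:crlb2}), it suffices to bound $\sigma_{W}/\|W\|_{\F}$ from below. For $\Phi=\Sigma P$ and $W=I$ we have $G_{\Sigma}=P$, so $\sigma_{W}^{2}\geq cN$.

For $\Phi=P$, let $F=A-BL=(I+\gamma BR^{-1}B^{\top}P)^{-1}A$. Differentiating~(\ref{eq:dare}), the derivative $X$ of $P$ in the direction $[\delta_{A},0]$ is the unique solution of
\[
X-\gamma F^{\top}XF=\gamma\left(\delta_{A}^{\top}PF+F^{\top}P\delta_{A}\right).
\]
The choice $\delta_{A}=(2\gamma F^{\top}P)^{-1}(W-\gamma F^{\top}WF)$ gives $X=W$, with $\|\delta_{A}\|_{\F}\leq C\|A^{-1}\|\|W\|_{\F}$. Hence
\[
\sigma_{W}\geq c\|G_{\Theta}\|_{\F}\geq c\|W\|_{\F}^{2}/\|\delta_{A}\|_{\F}\geq c\|W\|_{\F}/\|A^{-1}\|.
\]
\end{IEEEproof}

\subsection{Complexity analysis}\label{sub:complexity}

The weights depend only on $n$ and can be tabulated. Computing~(\ref{eq:est}) takes:
\begin{itemize}
\item $O(d^{2})$ operations per sample to accumulate the matrices $\hat{\Omega}^{(i)}$;
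\item $O(n^{2}d^{2})$ operations to form the matrices $Z_{s}$;
\item $O(k^{2}d^{3})$ operations for each $\Phi_{k}(Z_{s})$, since $\mathcal{H}(Z_{s})$ is applied $O(k)$ times to a sequence with $O(k)$ nonzero matrix blocks.
\end{itemize}
The total is $O(Td^{2}+d^{3}\log^{3}T)$. Batch least squares followed by one Riccati solution has the same order, apart from the logarithmic factor in the second term.

\section{Lower bounds}\label{sec:lower}

We now show that the rates in Theorem~\ref{thm:main} cannot be improved. Section~\ref{sub:priors} builds two laws for a covariance matrix that cannot be told apart from few samples. Section~\ref{sub:limits} embeds them in SF-LQG problems.

\subsection{Two indistinguishable priors}\label{sub:priors}

Let $G$ be an $N\times N$ matrix of independent standard Gaussian entries. Let $H$ be either $I$ or $\sqrt{\gamma/N}\,G^{\top}$, and let $\nu$ be a probability measure on $[1/4,9/4]$. For a random matrix $V\geq I$ independent of $G$, define
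\begin{equation}
\mathcal{F}=\frac{1}{N}\int\Tr\left\{(HVH^{\top}+tI)^{-1}\right\}d\nu(t).\label{eq:F}
\end{equation}
In the next lemma all constants are absolute, and $o(1)$ refers to $N\rightarrow\infty$.

\begin{lem}\label{lem:priors}
Let $1\leq T\leq cN$. There exist two laws $\pi_{0},\pi_{1}$ for $V\geq I$, and a number
\[
\varepsilon\geq\exp\left(-\frac{C\log N}{\log(N/T)}\right),
\]
with the following properties.
\begin{enumerate}
\item Draw $V$ from $\pi_{j}$ and then $T$ independent vectors from $\mathcal{N}(0,V)$. The laws of these vectors for $j=0$ and $j=1$ are within total variation distance $1/N$.
\item The means $\mathcal{F}_{j}$ of $\mathcal{F}$ under $\pi_{j}$ satisfy $\mathcal{F}_{0}-\mathcal{F}_{1}\geq4\varepsilon$.
\item Under $\pi_{j}$, with probability $1-o(1)$, we have $\|V\|\leq C$ and $|\mathcal{F}-\mathcal{F}_{j}|<\varepsilon$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
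Since $N\geq1/c$, we may take $N$ large. We may also assume $T\geq\sqrt{N}$, because increasing $T$ to $\lceil\sqrt{N}\rceil$ changes $\log(N/T)$ by a bounded factor. Put $k=\lceil4\log N/\log(N/T)\rceil$, so that $2k\leq T$.

1) \emph{Construction.} Let $\mu_{0}$ and $\mu_{1}$ be the laws of $i/(2k)$, where $i$ is binomial with parameters $(k,1/2)$, conditioned to be even and odd, respectively. They are supported on $[0,1/2]$, and
\begin{equation}
\int\phi\,d(\mu_{0}-\mu_{1})=2^{1-k}\sum_{i=0}^{k}(-1)^{i}\binom{k}{i}\phi\Big(\frac{i}{2k}\Big).\label{eq:diff}
\end{equation}
In particular, their moments of order less than $k$ agree. Let $\pi_{j}$ be the law of
\[
V=I+\sum_{i=1}^{N}a_{i}v_{i}v_{i}^{\top},
\]
where $a_{i}\sim\mu_{j}$, the $v_{i}$ are uniform on the unit sphere, and all are independent. Writing the $v_{i}$ as normalized Gaussian vectors shows that $\|\sum_{i}v_{i}v_{i}^{\top}\|\leq C$ with probability $1-o(1)$.

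We pass from $\pi_{0}$ to $\pi_{1}$ in $N$ stages, changing the law of one $a_{i}$ at a time. In a given stage we write $V=V_{-}+avv^{\top}$, where $a$ is the coefficient being changed.

2) \emph{Total variation.} Condition on $V_{-}$. Let $\mathcal{L}_{a,v}$ be the likelihood ratio of $T$ samples from $\mathcal{N}(0,V)$ with respect to $T$ samples from $\mathcal{N}(0,V_{-})$. Under the latter law, a Gaussian integral gives
\[
\E\{\mathcal{L}_{a,v}\mathcal{L}_{a',v'}\}=\left(1-aa'(v^{\top}V_{-}^{-1}v')^{2}\right)^{-T/2}=\sum_{i\geq0}\frac{(T/2)_{i}}{i!}(aa')^{i}(v^{\top}V_{-}^{-1}v')^{2i},
\]
where $(x)_{i}=x(x+1)\cdots(x+i-1)$. Since $V_{-}\geq I$, the mean of $(v^{\top}V_{-}^{-1}v')^{2i}$ is at most the $2i$-th moment of one coordinate of $v$. That moment is $(1/2)_{i}/(N/2)_{i}\leq i!/(N/2)_{i}$.

Let $\bar{\mathcal{L}}_{j}$ be the average of $\mathcal{L}_{a,v}$ over $v$ and $a\sim\mu_{j}$. The $i$-th moments of $\mu_{0}$ and $\mu_{1}$ agree for $i<k$, and otherwise differ by at most $2^{-i}$. Hence
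\[
\E\{(\bar{\mathcal{L}}_{0}-\bar{\mathcal{L}}_{1})^{2}\}\leq\sum_{i\geq k}4^{-i}\frac{(T/2)_{i}}{(N/2)_{i}}\leq\frac{4}{3}\left(\frac{T+2k}{4N}\right)^{k}\leq\left(\frac{T}{N}\right)^{k}\leq N^{-4}.
\]
So each stage changes the law of the samples by at most $N^{-2}$ in total variation. Summing over the stages proves claim~1.

3) \emph{Separation.} Condition on $V_{-}$, $v$ and $H$, and fix $t$. Let
\[
X=(HV_{-}H^{\top}+tI)^{-1},\qquad z=Hv,\qquad\alpha=z^{\top}Xz,\qquad\beta=z^{\top}X^{2}z.
\]
By the matrix inversion lemma,
\begin{equation}
\Tr\{(HVH^{\top}+tI)^{-1}\}=\Tr\{X\}-\frac{\beta}{\alpha}+\frac{\beta}{\alpha}\,\frac{1}{1+a\alpha}.\label{eq:rankone}
\end{equation}
From~(\ref{eq:diff}) and the identity $\sum_{i}(-1)^{i}\binom{k}{i}(x+i)^{-1}=k!/(x)_{k+1}$,
\[
\int\frac{d(\mu_{0}-\mu_{1})(a)}{1+a\alpha}=\frac{2^{1-k}\,k!\,(\alpha/2k)^{k}}{\prod_{i=1}^{k}(1+i\alpha/2k)}\geq\left(\frac{\alpha}{2e(2+\alpha)}\right)^{k}.
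\]
This is positive, so the stages cannot cancel each other. With probability at least $1/2$ we have $\|H\|\leq3$, $\|V_{-}\|\leq C$ and $\|z\|\geq1/2$. On this event $\alpha\geq c$ and $\beta/\alpha\geq c$, for all $t\in[1/4,9/4]$. Each stage therefore lowers the mean of $\mathcal{F}$ by at least $c_{1}^{k}/N$, for an absolute $c_{1}\in(0,1)$. Claim~2 follows with $\varepsilon=c_{1}^{k}/4$, which satisfies the stated bound.

4) \emph{Concentration.} By~(\ref{eq:rankone}), adding a positive rank-one term lowers the trace by at most $\beta/\alpha\leq\|X\|\leq4$. So changing one pair $(a_{i},v_{i})$ changes $\mathcal{F}$ by at most $4/N$. The same holds for one column of $G$, because $HVH^{\top}$ and $V^{1/2}H^{\top}HV^{1/2}$ have the same eigenvalues. The Efron--Stein inequality gives $\mathcal{V}\{\mathcal{F}\}\leq C/N$. If $T/N$ is below a small enough constant, then $\varepsilon\geq c_{1}N^{-1/4}/4$. Chebyshev's inequality completes the proof of claim~3.
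\end{IEEEproof}

\subsection{Limits for the SF-LQG problem}\label{sub:limits}

Let $Q$, $R$ and $\Sigma_{e}$ be identity matrices, and let $\kappa$ exceed a large absolute constant. Let $\mathcal{S}$ be the set of systems that are admissible with $L_{0}=0$. We now allow arbitrary experiments: each $u_{t}$ may be any randomized function of the past, with no power constraint.

Fix a unit vector $x$. Let $\mathcal{R}_{\mathrm{val}}(T)$ be the infimum, over experiments of length $T$ and estimates of $x^{\top}Px$, of the largest root mean square error over $\mathcal{S}$. Since $\mathcal{S}$ is invariant under rotations of the state, this does not depend on $x$. Define $\mathcal{R}_{\mathrm{cost}}(T)$ in the same way for $J$. Finally, let
\[
P_{K}=\sum_{t\geq0}\gamma^{t}\left((A-BK)^{t}\right)^{\top}(Q+K^{\top}RK)(A-BK)^{t},
\]
so that $J_{K}=\Tr\{\Sigma P_{K}\}/N\in[J,\infty]$ is the cost per state of a gain $K$.

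\begin{thm}\label{thm:lower}
The following bounds hold.
\begin{enumerate}
\item For all $T\geq1$, $\mathcal{R}_{\mathrm{val}}(T)\geq c/\sqrt{T}$ and $\mathcal{R}_{\mathrm{cost}}(T)\geq c/\sqrt{NT}$.
\item If $M=N$ and $1\leq T\leq cN$, then
\[
\mathcal{R}_{\mathrm{cost}}(T)\geq\exp\left(-\frac{C\log N}{\log(N/T)}\right).
\]
\item For every $M$ and $1\leq T\leq cN$, the same bound holds for $\mathcal{R}_{\mathrm{val}}(T)$.
\item Let $M=N$ and $1\leq T\leq cN$. For every experiment and every gain $\hat{K}$ computed from it, there is a system in $\mathcal{S}$ on which $J_{\hat{K}}-J\geq c$ with probability at least $1/3$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
We take the claims in order.

1) Let $B=0$ and $x_{0}=0$. For the value, take $\Sigma=I$ and $A=axx^{\top}$, with $a=1/2$ or $a=1/2+c/\sqrt{T}$. Then $x^{\top}Px=(1-\gamma a^{2})^{-1}$. For the cost, take $A=0$ and $\Sigma=\sigma I$, with $\sigma=1$ or $\sigma=1+c/\sqrt{NT}$. Then $J=\sigma$. In each case the Kullback--Leibler divergence between the two data laws is $O(c^{2})$, so their total variation distance is at most $1/4$ for small $c$. No estimate can then be within half the gap of the target with probability $3/4$ under both laws.

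2) Take $x_{0}=0$, $\Sigma=I$, $A=I/2$ and $B=V^{1/2}G/\sqrt{N}$, with $V\sim\pi_{j}$. This system belongs to $\mathcal{S}$ with probability $1-o(1)$. Let $q=\gamma/4$, and let $\nu$ be the Marchenko--Pastur law with ratio $q$. Its support is $[(1-\sqrt{q})^{2},(1+\sqrt{q})^{2}]\subseteq[1/4,9/4]$. Its transform $m(s)=\int(s+t)^{-1}d\nu(t)$ satisfies~\cite[Ch.~3]{bai}
\[
qs\,m(s)^{2}+(s+1-q)m(s)=1,\qquad s\geq0.
\]
Equivalently, $p=1+qm(s)$ solves $p=1+q(p^{-1}+s)^{-1}$. Comparing with~(\ref{eq:dare}) gives $P=I+q\,m(\gamma BB^{\top})$. Hence $J=1+q\mathcal{F}$, with $H=\sqrt{\gamma/N}\,G^{\top}$ in~(\ref{eq:F}).

Given $V$, the columns of $B$ are independent $\mathcal{N}(0,V/N)$ vectors. Orthonormalize the inputs as they are applied. By Gaussian rotation invariance, the image under $B$ of each new direction is a fresh $\mathcal{N}(0,V/N)$ vector, given $V$ and the past. So the whole experiment can be simulated from $T$ samples of $\mathcal{N}(0,V)$, without knowing $V$.

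Suppose that an estimate of $J$ has root mean square error at most $q\varepsilon/4$ on $\mathcal{S}$. By Chebyshev's inequality and Lemma~\ref{lem:priors}, the resulting estimate of $\mathcal{F}$ is at distance less than $2\varepsilon$ from $\mathcal{F}_{j}$ with probability at least $15/16-o(1)$ under $\pi_{j}$. It therefore identifies $j$ with that probability, which contradicts the total variation bound.

3) Let $N'=\lfloor N/2\rfloor$, and take $V$ from Lemma~\ref{lem:priors} with dimension $N'$ and $T+1$ samples. Put $D=(V+I)^{-1}$ and
\[
A=\begin{bmatrix}0&0\\ D&I/2\end{bmatrix},\qquad B=0,\qquad\Sigma=\begin{bmatrix}V+I&0\\ 0&I-D\end{bmatrix}.
\]
Let $x_{0}$ have covariance $\mathrm{diag}(V+I,0)\leq\Sigma\leq\Gamma_{x}$. If $N$ is odd, add one decoupled white noise state. The system belongs to $\mathcal{S}$ with probability $1-o(1)$.

Write $x_{t}=(x_{t}',x_{t}'')$. The pairs $(x_{t}',\,x_{t+1}''-x_{t}''/2)$ are independent. Each has the law of $(s+s',s')$, with independent $s\sim\mathcal{N}(0,V)$ and $s'\sim\mathcal{N}(0,I)$. So the states can be simulated from $T+1$ samples of $\mathcal{N}(0,V)$. Solving~(\ref{eq:dare}) gives the off-diagonal block $P_{12}=\frac{2\gamma}{4-\gamma}D$. Thus $\Tr\{P_{12}\}/N'=\frac{2\gamma}{4-\gamma}\mathcal{F}$, with $H=I$ and $\nu$ the unit mass at $1$. As in step~2, this quantity cannot be estimated on these systems with error below $c\varepsilon$.

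On the other hand, $\Tr\{P_{12}\}/N'$ is a signed average of the values of the $2N'$ unit vectors $(\mathbf{e}_{i}\pm\mathbf{e}_{i+N'})/\sqrt{2}$, where $\mathbf{e}_{i}$ are the coordinate vectors. Since $B=0$, the experiments for all these values can be run on the same state trajectory. By the triangle inequality, $\mathcal{R}_{\mathrm{val}}(T)\geq c\varepsilon$.

4) Take the system of step~2 with $V=I$, and let $\Pi$ be the orthogonal projection onto the span of the applied inputs. Given the data, the randomness of the algorithm and $B\Pi$, the matrices $B$ and $B(2\Pi-I)$ have the same law. They give the same $BB^{\top}$ and the same $P$. By~(\ref{eq:gain}), their optimal gains are $L$ and $(2\Pi-I)L$. So $\hat{K}$ is at Frobenius distance at least $\|(I-\Pi)L\|_{\F}$ from one of them.

The event $\{\|B\|\leq3,\ \|B\|_{\F}^{2}\geq N/2\}$ has probability $1-o(1)$ and is invariant under this reflection. On it,~(\ref{eq:gain}) gives $\|L\|\leq C$ and $\|L\|_{\F}^{2}\geq cN$. For small $T/N$ it follows that
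\[
\|(I-\Pi)L\|_{\F}^{2}\geq\|L\|_{\F}^{2}-T\|L\|^{2}\geq cN/2.
\]
Hence, with probability at least $1/2-o(1)$, the system is in $\mathcal{S}$ and $\|\hat{K}-L\|_{\F}^{2}\geq cN/2$. Finally, completing the square gives $P_{K}-P\geq(K-L)^{\top}R(K-L)$ whenever $P_{K}$ is finite. So $J_{\hat{K}}-J\geq\|\hat{K}-L\|_{\F}^{2}/N$, and the claim follows.
\end{IEEEproof}

We can now state the sample complexity. Let $T_{\mathrm{val}}(\varepsilon)$ and $T_{\mathrm{cost}}(\varepsilon)$ be the smallest $T\geq1$ for which $\mathcal{R}_{\mathrm{val}}(T)\leq\varepsilon$ and $\mathcal{R}_{\mathrm{cost}}(T)\leq\varepsilon$, respectively.

\begin{cor}\label{cor:complexity}
Let $0<\varepsilon\leq1/2$. For every $M\leq N$,
\[
c\left(N^{1-C/\log(1/\varepsilon)}+\frac{1}{\varepsilon^{2}}\right)\leq T_{\mathrm{val}}(\varepsilon)\leq C\left(N^{1-c/\log(1/\varepsilon)}+\frac{1}{\varepsilon^{2}}\right).
\]
For $M=N$,
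\[
c\left(N^{1-C/\log(1/\varepsilon)}+\frac{1}{N\varepsilon^{2}}\right)\leq T_{\mathrm{cost}}(\varepsilon)\leq C\left(N^{1-c/\log(1/\varepsilon)}+\frac{1}{N\varepsilon^{2}}\right).
\]
The estimate~(\ref{eq:est}) attains both upper bounds on every admissible system with $M\leq N$.
\end{cor}

\begin{IEEEproof}
The lower bounds follow by solving claims~1--3 of Theorem~\ref{thm:lower} for $T$. For the upper bounds, note that $\|W\|_{*}=1$ in both problems, while $\|W\|_{\F}^{2}$ is $1$ for the value and $1/N$ for the cost. Let $u=N^{c'/\log(1/\varepsilon)}$ and $T\geq C'(N/u+\|W\|_{\F}^{2}/\varepsilon^{2})$, with $C'\geq9C_{1}$.

If $T\geq C_{1}d$, Theorem~\ref{thm:main} and~(\ref{eq:crlb2}) bound the error by $C\|W\|_{\F}/\sqrt{T}$, which is at most $\varepsilon$ for large $C'$. Otherwise, $d\leq3N$ gives $u>3$ and $d/T\leq u$. Then $\log(2+d/T)\leq2\log u$, and Theorem~\ref{thm:main} bounds the error by $C\varepsilon^{c/(2c')}$. This is at most $\varepsilon$ for small $c'$.
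\end{IEEEproof}

For example, let $M=N$. With $T$ a large multiple of $N$, the proposed estimate of $J$ has error $O(1/N)$. On the systems of Theorem~\ref{thm:classic}, the classic estimate has an error of constant order at that point, and needs order $N^{2}$ samples to reach error $1/N$. With $T=N/\log N$, the error of the proposed estimate still tends to zero, although by Theorem~\ref{thm:lower} no method can then guarantee a near-optimal gain.

\section{Conclusion}\label{sec:conclusion}

We have determined how many samples are needed to estimate values and optimal costs in SF-LQG control with an unknown model. The classic approach can need $T\gg N^{3}$ samples to reach the CRLB, whereas complex weighting reaches it once $T\gg N$, at nearly the same computational cost. Values can also be estimated from fewer samples than states, at a rate that no adaptive experiment can improve beyond the constant in the exponent. In this sense a value is easier to learn than a controller.

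The results concern estimation accuracy, and we do not claim that the proposed gain has a lower closed-loop cost than the classic one. The constants depend on the conditioning bound $\kappa$, which the estimate must know, and we have not optimized them. The exact constant in the exponent remains open, as does the exact rate in the window $cN<T<CN$.

\appendices
\section{Probabilistic tools}

We use the following standard facts~\cite{blm,vershynin}.
\begin{enumerate}
\item \emph{Gaussian Poincar\'e inequality.} If $Y$ is Gaussian with covariance of norm at most $K$, and $\phi$ is a real polynomial, then $\mathcal{V}\{\phi(Y)\}\leq K\E\{\|\nabla\phi(Y)\|^{2}\}$, with the Euclidean norm of the gradient.
\item \emph{Efron--Stein inequality.} If a function of $n$ independent variables changes by at most $\delta$ when any one of them is changed, its variance is at most $n\delta^{2}/2$.
\item An $N\times N$ standard Gaussian matrix has norm at most $3\sqrt{N}$, and all its columns have squared length at least $N/2$, with probability $1-o(1)$.
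\end{enumerate}

\begin{lem}\label{lem:conc}
Let $y_{1},\dots,y_{m}\in\mathbb{R}^{d}$ be centered and jointly Gaussian, with stacked covariance of norm at most $K$. Let $c_{t}\in\mathbb{C}$ satisfy $|c_{t}|\leq4/m$, and put
\[
X=\sum_{t}c_{t}\left(y_{t}y_{t}^{\top}-\E\{y_{t}y_{t}^{\top}\}\right).
\]
There is an absolute constant $C$ such that, for $s\geq d$, $\|X\|\leq CK(\sqrt{s/m}+s/m)$ with probability at least $1-e^{-s}$. Consequently, for $p\geq1$,
\[
\|X\|_{L^{p}}\leq CK\left(\sqrt{\frac{d+p}{m}}+\frac{d+p}{m}\right).
\]
\end{lem}

\begin{IEEEproof}
Let $X'$ be the real or the imaginary part of $X$, and let $v$ be a real unit vector. The vector $(v^{\top}y_{t})_{t\leq m}$ has covariance of norm at most $K$. Diagonalizing the quadratic form, $v^{\top}X'v$ has the law of $\sum_{i=1}^{m}\lambda_{i}(g_{i}^{2}-1)$, with independent standard Gaussian $g_{i}$ and $|\lambda_{i}|\leq4K/m$. By Bernstein's inequality, its modulus exceeds $CK(\sqrt{s/m}+s/m)$ with probability at most $2e^{-5s}$.

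The unit sphere has a $1/4$-net with at most $9^{d}$ points, and $\|X'\|$ is at most twice the maximum of $|v^{\top}X'v|$ over this net. A union bound gives the first claim, since $4\cdot9^{d}e^{-5s}\leq e^{-s}$. Integrating the tail gives the second.
\end{IEEEproof}

\end{document}
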